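# Barrier Frank-Wolfe with the Optimal Number of Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishnan, Lacoste-Julien and Sontag (2015) proved an $O(k^{-1/(p+1)})$ rate for Frank-Wolfe on convex functions whose gradient is $O(\delta^{-p})$-Lipschitz on the $\delta$-contraction of the domain, and asked whether it is optimal. We show that the optimal dimension-free rate is $\Theta(k^{-\max\{1-p/2,\,1/(p+1)\}})$. Their rate can thus be improved for $0<p<1$ and is optimal for $p\ge1$. Our algorithm works in any norm and needs no problem constants.

The tree-reweighted (TRW) objective has $p=1$, but we show that it is easier than the worst case of its class. For $N$ variables with at most $q$ states, a logarithmic barrier method optimizes it over the marginal polytope to certified accuracy $\epsilon$ with $O(q^2N/\epsilon)$ maximum a posteriori (MAP) calls, whatever the potentials $\theta$. The earlier bound was $O(q^2N\|\theta\|/\epsilon^2)$. A lower bound matches ours up to an absolute constant for $1/N\le\epsilon<N-1$.

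## 1 Introduction

Computing marginals in a Markov random field (MRF) is intractable in general, and variational methods replace it by an optimization problem. The TRW objective of Wainwright et al. (2005) is a common choice, because it is concave and its maximum bounds the log-partition function from above. The bound improves as the feasible set is tightened towards the marginal polytope (Sontag and Jaakkola, 2007). On the marginal polytope itself, each Frank-Wolfe iteration costs one MAP call (Belanger et al., 2013), so the number of calls is the natural measure of complexity.

The entropy has unbounded curvature at the boundary, which defeats the usual analysis. Krishnan et al. (2015) dealt with this by contracting the domain towards an interior point and relaxing the contraction adaptively. Their main result (Thm. 3.5) is an $O(k^{-1/(p+1)})$ rate for a general class of functions, which gives $O(k^{-1/2})$ for TRW. They left the optimality of this rate open (App. D).

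**Contributions.** We determine the optimal number of oracle calls both for their class and for TRW. The constants $B$ and $C$ below are defined in Sec. 3.

| Problem | Krishnan et al. (2015) | This paper |
|---|---|---|
| $0<p<2$ | $O(CB^p/\epsilon^{p+1})$ | $\Theta\big(\min\{CB^p/\epsilon^{p+1},\,(C/\epsilon)^{2/(2-p)}\}\big)$ |
| $p\ge2$ | $O(CB^p/\epsilon^{p+1})$ | $\Theta(CB^p/\epsilon^{p+1})$ |
| TRW | $O(q^2N\lVert\theta\rVert_{1,\infty}/\epsilon^2)$ | $\Theta(q^2N/\epsilon)$ |

The upper bounds come with computable certificates of accuracy. The lower bounds apply to every method that returns a convex combination of the reference point and the oracle's answers, however it chooses its queries.

## 2 Background

**Markov Random Fields:** We consider a pairwise MRF on a connected graph $(V,E)$ with $N\ge2$ variables, each having at most $q$ states. The vector $\theta$ collects the node and edge log-potentials, and $\|\theta\|_{1,\infty}:=\sum_{c\in V\cup E}\|\theta_c\|_\infty$. The marginal polytope $\mathcal M$ is the set of vectors $\mu$ of node and edge marginals of joint distributions. Its vertices correspond to assignments.

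**Tree Re-weighted Objective:** For $\rho$ in the spanning tree polytope, let
$$\mathrm{TRW}(\mu):=\langle\theta,\mu\rangle+H_\rho(\mu),\qquad H_\rho(\mu):=\sum_{i\in V}\Big(1-\sum_{j:\,ij\in E}\rho_{ij}\Big)H(\mu_i)+\sum_{ij\in E}\rho_{ij}H(\mu_{ij}),$$
where $H$ is the Shannon entropy in nats. This function is concave on $\mathcal M$, and $\log Z(\theta)\le\max_{\mathcal M}\mathrm{TRW}$ (Wainwright et al., 2005). We keep $\rho$ fixed.

**Frank-Wolfe (FW) Oracle:** Given a vector $a$, the oracle for a compact convex set $\mathcal D$ returns an extreme point minimizing $\langle a,\cdot\rangle$ over $\mathcal D$. For $\mathcal D=\mathcal M$ this is a MAP call on the same graph.

**Contractions:** Fix $u$ in the relative interior of $\mathcal D$. Following Krishnan et al. (2015), we write
$$x_\delta:=(1-\delta)x+\delta u,\qquad \mathcal D_\delta:=\{x_\delta:x\in\mathcal D\}.$$
The Bregman divergence of $f$ is $D_f(z,y):=f(z)-f(y)-\langle\nabla f(y),z-y\rangle$.

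## 3 Optimizing over Contractions at the Optimal Rate

**Motivation:** After $k$ FW steps on $\mathcal D_\delta$, the optimization error is $O(\delta^{-p}/k)$ and the contraction costs $O(\delta)$. Balancing the two gives $k^{-1/(p+1)}$. We reduce the second term by allowing the algorithm to undo the contraction in its output. For entropic objectives we also reduce the first, by steering the oracle away from vertices in directions of high curvature.

The setting is that of Krishnan et al. (2015).

**Problem 3.1.** Find $f^*=\min_{\mathcal D}f$, where $\mathcal D\subset\mathbb R^d$ is compact and convex, and $f:\mathcal D\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous, and continuously differentiable on $\operatorname{relint}\mathcal D$.

**Property 3.2** (Controlled growth). For some norm and every $\delta\in(0,1]$, the gradient of $f$, measured in the dual norm, is $L\delta^{-p}$-Lipschitz on $\mathcal D_\delta$.

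We take $p>0$, since $p=0$ is the classical smooth case. Let $B,C>0$ satisfy
$$L\operatorname{diam}(\mathcal D)^2\le C,\qquad \langle\nabla f(y),u-y\rangle\le B\quad\text{for all }y\in\operatorname{relint}\mathcal D.\tag{1}$$
Thus $B$ bounds the "negative uniform gap" of Krishnan et al. By convexity, any positive $B\ge f(u)-f^*$ is admissible. Define
$$T_p(\epsilon;B,C):=\begin{cases}\min\{CB^p/\epsilon^{p+1},\ (C/\epsilon)^{2/(2-p)}\}&\text{if }p<2,\\ CB^p/\epsilon^{p+1}&\text{if }p\ge2.\end{cases}$$

**Undoing the Contraction:** Alg. 1 stores a point $x\in\mathcal D$, evaluates gradients at $y=x_\delta$, and reports the better of $x$ and $y$.

**Theorem 3.3** (Convergence under controlled growth). *Assume Problem 3.1, Property 3.2 and (1), and let $0<\epsilon\le\min\{B,C\}$. Alg. 1 returns a point $z$ with $f(z)-f^*\le\epsilon$ after at most $K_p\,T_p(\epsilon;B,C)$ oracle calls, where $K_p$ depends only on $p$.*

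The accuracy $\epsilon$ enters only the stopping test. Without that test, the best point found in $k$ calls therefore has error
$$O\big(k^{-\max\{1-p/2,\ 1/(p+1)\}}\big).$$
For $p=1/2$, for example, the exponent improves from $2/3$ to $3/4$.

The proof, with explicit constants, is in App. B. Its main observation is that a small FW gap at $y$ over $\mathcal D_\delta$ certifies $x$ over all of $\mathcal D$, up to the error $D_f(x,y)$. This error is $O(\delta^{2-p})$, which is smaller than $\delta$ when $p<1$.

**Adding a Logarithmic Barrier:** Property 3.2 allows large curvature in every direction near the boundary. An entropy has large curvature only along its small coordinates, as expressed by the next property.

**Property 3.4** (Entropic curvature). We have $\mathcal D\subseteq[0,1]^d$ and $u_j\ge1/Q$ for all $j$. There are weights $w\ge0$ and a number $R>0$ with $\langle w,x\rangle\le R$ on $\mathcal D$, such that
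$$D_f(z,y)\le\chi(z,y):=\sum_jw_j\frac{(z_j-y_j)^2}{y_j}\qquad\text{for all }z\in\mathcal D,\ y\in\operatorname{relint}\mathcal D.$$

Adding a linear function to $f$ changes none of these constants. We define
$$\Phi(y):=-\sum_jw_j\log y_j,\qquad F_\tau:=f+\tau\Phi.$$
With $\tau=\delta/Q$, Alg. 2 queries the oracle with the gradient of $F_\tau$ but performs its line search on $F_{2\tau}$.

**Theorem 3.5** (Convergence under entropic curvature). *Assume Problem 3.1 and Property 3.4, and let $0<\epsilon\le R$. After at most $644\,QR/\epsilon$ oracle calls, Alg. 2 returns $x\in\mathcal D$ and a number $c$ with $f(x)-f^*\le c\le\epsilon$.*

The proof is in App. D. The curvature towards a contracted vertex $v$ is governed by $\sum_jw_jv_j/y_j$. This quantity is linear in $v$, and it equals $-\langle\nabla\Phi(y),v\rangle$. The extra term $\tau\Phi$ in the line search therefore decreases quickly whenever the curvature is large, and the two effects cancel for a step of size $\tau/3$. The factor of two also provides a warm start: the function minimized in one stage is the one whose FW gap was made small in the previous stage. This is why the bound has no logarithmic factor.

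**Application to the TRW Objective:** Let $u$ be the marginal vector of the uniform distribution. App. E.1 shows that $-\mathrm{TRW}$ has Property 3.4 with $Q=q^2$ and $R=N-1$.

**Corollary 3.6** (Convergence for TRW). *For all $\theta$, $\rho$ and $0<\epsilon\le N-1$, Alg. 2 makes at most $644\,q^2(N-1)/\epsilon$ MAP calls and returns $\mu\in\mathcal M$ with*
$$\log Z(\theta)\le\max_{\mathcal M}\mathrm{TRW}\le\mathrm{TRW}(\mu)+\epsilon.$$

In particular, an error of $\eta$ per variable takes $O(q^2/\eta)$ MAP calls, independently of the graph and of the potentials.

## 4 Algorithms

Each iteration of either algorithm makes one oracle call. It then stops, halves $\delta$, or takes a step. A *stage* is the set of iterations that share a value of $\delta$.

**Algorithm 1** (Adaptive contraction with an uncontracted candidate). Start from $x=u$, $\delta=1/2$, and repeat:

1. Set $y=x_\delta$ and compute $s\in\arg\min_{\mathcal D}\langle\nabla f(y),\cdot\rangle$.
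2. Let $z$ be whichever of $x,y$ has the smaller value of $f$.
3. Set $g=\langle\nabla f(y),x-s\rangle$ and $c=f(z)-f(y)-\langle\nabla f(y),s-y\rangle$.
4. If $c\le\epsilon$, return $z$.
5. If $g<c/2$, halve $\delta$. Otherwise set $x\leftarrow x+\gamma(s-x)$, where $\gamma\in[0,1]$ minimizes $f(y+\gamma(s_\delta-y))$.

**Algorithm 2** (Logarithmic barrier FW). Start from $x=u$, $\delta=1/2$, and repeat:

1. Set $\tau=\delta/Q$, $y=x_\delta$, and compute $s\in\arg\min_{\mathcal D}\langle\nabla F_\tau(y),\cdot\rangle$.
2. Set $G=\langle\nabla F_\tau(y),y-s_\delta\rangle$ and $c=(G+2\delta R)/(1-\delta)$.
3. If $c\le\epsilon$, return $x$ and $c$.
4. If $G\le4\delta R$, halve $\delta$. Otherwise set $x\leftarrow x+\gamma(s-x)$, where $\gamma\in[0,1]$ minimizes $F_{2\tau}(y+\gamma(s_\delta-y))$.

**MAP Calls:** For TRW, line 1 of Alg. 2 runs the MAP solver on the usual potentials $\nabla\mathrm{TRW}(y)$, with $\tau\rho_{ij}/y_{ij}(a,b)$ added to entry $(a,b)$ of edge $ij$.

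**Correction Steps:** After a step, $x$ may be replaced by any point of $\mathcal D$ whose contraction is at least as good for the line-search objective. The proofs are unchanged, so they cover fully corrective variants.

## 5 Lower Bounds

Call a point *$k$-sparse* if it is a convex combination of $u$ and at most $k$ extreme points of $\mathcal D$. After $k$ calls, our algorithms and those of Krishnan et al. hold $k$-sparse points. As in Jaggi (2013) and Lan (2013), we bound the error of all such points.

**Theorem 5.1** (Lower bound under controlled growth). *Let $p,B,C>0$, put $B'=B/64$ and $C'=C/1536$, and let $0<\epsilon\le\min\{B',C'\}$. There is an instance satisfying Problem 3.1, Property 3.2 and (1) in the Euclidean norm on which every $k$-sparse point with $k\le T_p(\epsilon;B',C')$ has error greater than $\epsilon$.*

The construction, in App. C, confines all the curvature to a thin layer along one facet. The bound extends to all deterministic methods that know $\mathcal D$ only through $u$ and the oracle.

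**Theorem 5.2** (Lower bound for TRW). *Let $N,q\ge2$ and $1/N\le\epsilon<N-1$. On the complete graph with $q$ states per variable and $\rho_{ij}=2/N$, there are potentials for which every $k$-sparse point with*
$$k\le\frac{q^2(N-1)}{178\,\epsilon}$$
*is more than $\epsilon$ below $\max_{\mathcal M}\mathrm{TRW}$.*

The proof is in App. E.2. The range of $\epsilon$ cannot be extended downwards by more than a constant factor, because every point of $\mathcal M$ is $O(q^2N^2)$-sparse by Carathéodory's theorem.

**Related Work for Frank-Wolfe without a Lipschitz Gradient**

Zhao (2026) proved that the optimal oracle complexity is $\Theta(\epsilon^{-2/(1+\nu)})$ for functions with $\nu$-Hölder gradient on all of Euclidean space. With $\nu=1-p$, this is the exponent of Theorem 3.3 for $p<1$, and it is the closest result to that theorem. His method uses Euclidean geometry and gradients outside $\mathcal D$, and its parameter-free versions lose a logarithm. Alg. 1 has none of these limitations, but it uses the stronger interior smoothness given by Property 3.2. Viewing a gradient at a shifted point as an inexact oracle is an idea found in Devolder et al. (2014).

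Rates of $O(1/k)$ are known for generalized self-concordant functions (Carderera et al., 2021; Dvurechensky et al., 2023) and for logarithmically homogeneous barriers (Zhao and Freund, 2023). Their constants depend on the curvature over a level set or on the range of the linear term. For free energies, the bound of Tang et al. (2015) depends on the distance to the boundary. Bregman variants of FW (Vyguzov and Stonyakin, 2024; Takahashi et al., 2025) assume a scaling inequality that the Kullback-Leibler divergence does not satisfy uniformly up to the boundary. Cutting-plane methods (Lee et al., 2015; Halbey et al., 2026) depend only logarithmically on $1/\epsilon$ and are preferable at very high accuracy. Their bounds grow at least linearly with the dimension, here of order $q^2|E|$.

Alg. 2 has several precedents. Agarwal et al. (2014) bound the number of oracle calls in contextual bandits using a logarithmic potential on a distribution mixed with the uniform one. The regret analysis of Tiapkin et al. (2023) amortizes the curvature of the visitation entropy in reinforcement learning, giving an optimization term of order $(\log k)/k$. Dvurechensky et al. (2022) combine FW with barrier path-following for conic constraints. What we add is the use of two barrier weights, and the resulting bound with no logarithm and no dependence on the linear term.

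## 6 Discussion

Theorems 3.3 and 5.1 answer the question of Krishnan et al. (2015) for every $p>0$, including the dependence on $B$ and $C$. They also show that Property 3.2 alone cannot give a dimension-free rate better than $k^{-1/2}$ at $p=1$. The coordinate structure of the entropy gives $1/k$ for TRW.

Our results concern worst-case oracle counts with an exact oracle and fixed $\rho$. We have not optimized the numerical constants or run experiments. Theorem 5.2 uses a complete graph and strong potentials, so fewer MAP calls may suffice on sparse or weakly coupled models.

## A Preliminaries

Appendices B and C prove the upper and lower bounds under Property 3.2. Appendix D analyzes Alg. 2, and Appendix E treats TRW. Both upper bounds use the standard FW recurrence (see Jaggi, 2013).

**Lemma A.1** (Recurrence). *Let $K\ge0$. If real numbers $h_0,h_1,\dots$ satisfy $h_{t+1}\le(1-\gamma)h_t+\gamma^2K/2$ for all $\gamma\in[0,1]$, then $h_t\le2K/(t+2)$ for $t\ge1$.*

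*Proof.* Taking $\gamma=1$ gives $h_1\le K/2$. Inductively, $\gamma=2/(t+2)$ gives $h_{t+1}\le2K(t+1)/(t+2)^2\le2K/(t+3)$. ∎

## B Convergence under Controlled Growth

**Lemma B.1** (Cost of undoing the contraction). *If $p<2$, $x\in\mathcal D$ and $0<\delta<1$, then $D_f(x,x_\delta)\le C\delta^{2-p}/(2-p)$.*

*Proof.* Let $\psi(t)=f(x_t)$, so that $\psi'(t)=\langle\nabla f(x_t),u-x\rangle$ for $t>0$. For $0<t<t'\le\delta$, both $x_t$ and $x_{t'}$ lie in $\mathcal D_t$. Hence $|\psi'(t')-\psi'(t)|\le Ct^{-p}(t'-t)$. So $\psi'$ is locally Lipschitz, with $\psi''(t)\le Ct^{-p}$ almost everywhere. For $0<\eta<\delta$,
$$\psi(\eta)-\psi(\delta)+(\delta-\eta)\psi'(\delta)=\int_\eta^\delta(t-\eta)\psi''(t)\,dt\le C\int_0^\delta t^{1-p}\,dt=\frac{C\delta^{2-p}}{2-p}.$$
Let $\eta\downarrow0$ and use $f(x)\le\liminf\psi(\eta)$. ∎

**Lemma B.2** (Certificate). *At every iteration of Alg. 1, $f(z)-f^*\le c$ and $c-g\le2B\delta$. If $p<2$, then also $c-g\le C\delta^{2-p}/(2-p)$.*

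*Proof.* Convexity and the choice of $s$ give $f^*\ge f(y)+\langle\nabla f(y),s-y\rangle$, which is the first claim. From the definitions,
$$c-g=\min\{D_f(x,y),\ \langle\nabla f(y),y-x\rangle\}.$$
Since $y-x=\frac{\delta}{1-\delta}(u-y)$ and $\delta\le1/2$, the second term is at most $2B\delta$ by (1). Lemma B.1 bounds the first. ∎

**Lemma B.3** (Length of a stage). *If $\epsilon\le C$, the stage with parameter $\delta$ makes at most $18C\delta^{-p}/\epsilon$ calls.*

*Proof.* This is the usual two-phase bound on the FW gap. Put $K=C\delta^{-p}\ge\epsilon$ and $h=f(y)-\min_{\mathcal D_\delta}f$. The FW gap over $\mathcal D_\delta$ is $\langle\nabla f(y),y-s_\delta\rangle=(1-\delta)g$, and it is at least $h$. Property 3.2 gives
$$f(y+\gamma(s_\delta-y))\le f(y)-\gamma(1-\delta)g+\gamma^2K/2\qquad\text{for all }\gamma\in[0,1].$$
By Lemma A.1, $h\le\epsilon/4$ after $\lceil8K/\epsilon\rceil$ steps.

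A step is taken only if $g\ge c/2>\epsilon/2$, and then $(1-\delta)g>\epsilon/4$. The choice $\gamma=\epsilon/(4K)$ shows that each step lowers $h$ by at least $\epsilon^2/(32K)$. So at most $8K/\epsilon$ further steps occur. Including the last call, the stage makes at most $16K/\epsilon+2\le18K/\epsilon$ calls. ∎

**Proof of Theorem 3.3.** The output is correct by Lemma B.2. Suppose that a stage with $\delta<1/2$ is entered. The stage with parameter $2\delta$ then ended with $c-g>c/2>\epsilon/2$. Lemma B.2 implies
$$\frac1\delta\le\min\Big\{\frac{8B}{\epsilon},\ 2\Big(\frac{2C}{(2-p)\epsilon}\Big)^{1/(2-p)}\Big\},$$
where the second term is omitted if $p\ge2$. This also holds for $\delta=1/2$, because $\epsilon\le\min\{B,C\}$. Summing Lemma B.3 over the geometric sequence of stages bounds the number of calls by
$$\frac{18}{1-2^{-p}}\cdot\frac C\epsilon\cdot\min\Big\{\frac{8B}{\epsilon},\ 2\Big(\frac{2C}{(2-p)\epsilon}\Big)^{1/(2-p)}\Big\}^{p}\le K_p\,T_p(\epsilon;B,C).\qquad∎$$

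## C Lower Bound under Controlled Growth

**Proof of Theorem 5.1.**

*Parameters.* Let $\sigma=\max\{\epsilon/B',(\epsilon/C')^{1/(2-p)}\}$ if $p<2$, and $\sigma=\epsilon/B'$ otherwise. In both cases $\sigma\le1$, $\epsilon\le B'\sigma$ and $\epsilon\le C'\sigma^{2-p}$. Set
$$a=64\epsilon,\qquad b=2a/\sigma,\qquad \kappa=C\sigma^{-p}/12.$$
Then
$$\frac a\sigma\le B,\qquad \frac{b^2}{a}=\frac{4a}{\sigma^2}\le\frac{C\sigma^{-p}}6,\qquad \frac{\kappa}{2a}=\frac{C'\sigma^{-p}}{\epsilon}=T_p(\epsilon;B',C').\tag{2}$$

*The instance.* Let $\mathcal D=\Delta_n\times[0,1]$, where $\Delta_n$ is the probability simplex in $\mathbb R^n$ and $n\ge2$ is chosen below. Let $u=(\mathbf 1/n,1/2)$. The squared diameter is $3$, and we take $L=C/3$. Let $\varphi(r)=\max_{|\xi|\le a}\{\xi r-\xi^2/(2\kappa)\}$ be the Huber function, and define
$$P(z)=\sum_{i=1}^n\varphi(z_i),\qquad f(z,t)=bt+\frac{(P(z)-bt)_+^2}{2a}.$$
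The function $f$ is convex and continuously differentiable. For $r\ge0$ we have $\varphi'(r)=\min\{\kappa r,a\}$. On $\Delta_n$ this gives $0\le P\le a$ and $\|\nabla P\|^2\le a\kappa$.

*Property 3.2.* Write $v=P(z)-bt$, so that $\nabla f=(0,b)+(v_+/a)\nabla v$. On $\mathcal D$, we have $0\le v_+/a\le1$ and $\|\nabla v\|^2\le a\kappa+b^2$, and $\nabla v$ is $\kappa$-Lipschitz. The Lipschitz constant of $\nabla f$ on $\mathcal D$ is therefore at most
$$\kappa+\frac{a\kappa+b^2}{a}=2\kappa+\frac{b^2}a\le L\sigma^{-p}.$$
This proves the property for $\delta\le\sigma$. For $\delta\ge\sigma$, every point of $\mathcal D_\delta$ has $t\ge\sigma/2$, and hence $bt\ge a\ge P(z)$. The gradient is constant there.

*Condition (1).* We have $f\ge0$ on $\mathcal D$ and $f(u)=a/\sigma\le B$, so (1) holds.

*Sparse points.* Let $(z,t)$ be $k$-sparse with $k\le\kappa/(2a)$. If $u$ has weight at least $1/2$ in the combination, then $t\ge1/4$ and $f(z,t)\ge b/4\ge a/2>2\epsilon$.

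Otherwise, at most $k$ coordinates of $z$ carry mass at least $1/2$. Since $\varphi\ge0$ and $\varphi(r)\ge ar-a^2/(2\kappa)$,
$$P(z)\ge\frac a2-\frac{ka^2}{2\kappa}\ge\frac a4.$$
Also $\partial f/\partial t=b(1-v_+/a)\ge0$ on $\mathcal D$. Hence $f(z,t)\ge f(z,0)=P(z)^2/(2a)\ge a/32=2\epsilon$.

Finally, $\varphi(r)\le\kappa r^2/2$ gives $f^*\le f(\mathbf 1/n,0)\le\kappa^2/(8an^2)$, which is less than $\epsilon$ for large $n$. The theorem follows from (2). ∎

*Remark (arbitrary deterministic methods).* Suppose a deterministic method knows $f$ and $u$, accesses $\mathcal D$ only through the oracle, and always returns a feasible point. Run it on this instance, and let $\mathcal A$ be the set of answers. For $\eta\in(0,1)$, the domain $\mathcal D'=\operatorname{conv}(\mathcal A\cup\mathcal D_{1-\eta})$ admits the same answers and has $u$ in its relative interior. It satisfies Property 3.2 and (1) with the same constants, since $\mathcal D'_\delta\subseteq\mathcal D_\delta$. The output must lie in $\mathcal D'$ for every $\eta$, and hence in $\operatorname{conv}(\mathcal A\cup\{u\})$. So Theorem 5.1 applies to it.

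## D Convergence under Entropic Curvature

Throughout, $\delta\le1/2$, $\tau=\delta/Q$ and $S:=\sum_jw_j$. Property 3.4 gives $Q\ge1$ and $S\le Q\langle w,u\rangle\le QR$. We will repeatedly use
$$\tau S\le\delta R,\qquad y_j\ge\tau\ \text{ for }y\in\mathcal D_\delta,\qquad \langle\nabla\Phi(y),z-y\rangle=S-\sum_jw_j\frac{z_j}{y_j}.\tag{3}$$
By the choice of $s$, we also have $G=\max_{z\in\mathcal D}\langle\nabla F_\tau(y),y-z_\delta\rangle$.

**Lemma D.1** (Divergence bounds).

1. *For $x\in\mathcal D$, $\chi(x,x_\delta)\le\delta R/(1-\delta)$.*
2. *For $z\in\mathcal D_\delta$ and $y\in\operatorname{relint}\mathcal D$, $D_{F_{2\tau}}(z,y)\le3\chi(z,y)$.*

*Proof.* For part 1, let $y=x_\delta$. Then $(x_j-y_j)^2\le\delta^2(x_j^2+u_j^2)$, $y_j\ge(1-\delta)x_j$ and $y_j\ge\delta u_j$. Hence
$$\chi(x,y)\le\frac{\delta^2}{1-\delta}\langle w,x\rangle+\delta\langle w,u\rangle\le\frac{\delta R}{1-\delta}.$$
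For part 2, apply $r-1-\log r\le(r-1)^2/r$ with $r=z_j/y_j$:
$$D_\Phi(z,y)\le\sum_jw_j\frac{(z_j-y_j)^2}{z_jy_j}\le\frac{\chi(z,y)}\tau.$$
Thus $D_{F_{2\tau}}=D_f+2\tau D_\Phi\le3\chi$. ∎

The next lemma combines the classical duality gap of a barrier method with the undoing of the contraction.

**Lemma D.2** (Certificate). *At every iteration of Alg. 2, $f(x)-f^*\le c$.*

*Proof.* For $z\in\mathcal D$ we have $y-z_\delta=(1-\delta)(x-z)$. By (3),
$$(1-\delta)\langle\nabla f(y),x-z\rangle=\langle\nabla F_\tau(y),y-z_\delta\rangle+\tau\langle\nabla\Phi(y),z_\delta-y\rangle\le G+\delta R.$$
Convexity, Property 3.4 and Lemma D.1 now give
$$f(x)-f(z)\le D_f(x,y)+\langle\nabla f(y),x-z\rangle\le\frac{G+2\delta R}{1-\delta}.\qquad∎$$

**Lemma D.3** (Descent). *Let $v=s_\delta$ and $A=\sum_jw_jv_j/y_j$. For all $\gamma\in[0,1]$,*
$$F_{2\tau}(y+\gamma(v-y))-F_{2\tau}(y)\le-\gamma G+\gamma\tau(S-A)+3\gamma^2(A+S).\tag{4}$$
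*Consequently, each step of Alg. 2 lowers $F_{2\tau}(x_\delta)$ by at least $2\tau\delta R/3$.*

*Proof.* By (3), $\langle\nabla F_{2\tau}(y),v-y\rangle=-G+\tau(S-A)$. Since $v,y\in[0,1]^d$,
$$\chi(y+\gamma(v-y),y)=\gamma^2\sum_jw_j\Big(\frac{v_j^2}{y_j}-2v_j+y_j\Big)\le\gamma^2(A+S).$$
The segment from $y$ to $v$ lies in $\mathcal D_\delta$, so Lemma D.1 gives (4).

At $\gamma=\tau/3$ the terms in $A$ cancel, and the right side of (4) equals $-(\tau/3)(G-2\tau S)$. A step is taken only when $G>4\delta R$, and $\tau S\le\delta R$. ∎

**Lemma D.4** (Length of a stage). *The stage with parameter $\delta$ makes at most $23Q/\delta$ calls.*

*Proof.* Write $F=F_{2\tau}$ and $h=F(x_\delta)-\min_{\mathcal D_\delta}F\ge0$.

*Case $\delta\le1/4$.* Let $x$ be the point with which the stage starts, and put $y=x_\delta$ and $y'=x_{2\delta}$. The previous stage queried the oracle with $\nabla F$, and it ended with
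$$\langle\nabla F(y'),y'-z_{2\delta}\rangle\le8\delta R\qquad\text{for all }z\in\mathcal D.$$
We have $y-z_\delta=\frac{1-\delta}{1-2\delta}(y'-z_{2\delta})$, and this ratio is at most $3/2$. So $\langle\nabla F(y'),y-z_\delta\rangle\le12\delta R$.

Moreover $y=(x+y')/2$. By Lemma D.1,
$$D_F(y,y')\le3\chi(y,y')=\frac34\chi(x,y')\le\frac34\cdot\frac{2\delta R}{1-2\delta}\le3\delta R.$$
Convexity of $F$ yields
$$F(y)-F(z_\delta)\le D_F(y,y')+\langle\nabla F(y'),y-z_\delta\rangle\le15\delta R.$$
The stage therefore starts with $h\le15\delta R$. By Lemma D.3 it takes at most $22.5/\tau$ steps, and so makes at most $22.5/\tau+1\le23Q/\delta$ calls.

*Case $\delta=1/2$.* By convexity and (3), at every iteration
$$h\le\max_{z\in\mathcal D_\delta}\langle\nabla F(y),y-z\rangle\le G+R-\tau S.$$
Also $0\le A\le R/\tau=2QR$ and $S\le QR$. By (4), the value $h^+$ after a step satisfies
$$h^+-R\le(1-\gamma)(h-R)+9\gamma^2QR\qquad\text{for all }\gamma\in[0,1].$$
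Lemma A.1 with $K=18QR$ gives $h\le3R$ after $\lceil18Q\rceil$ steps. Each step lowers $h$ by at least $R/(6Q)$, so at most $18Q$ more steps follow. The stage makes at most $36Q+2\le46Q=23Q/\delta$ calls. ∎

**Proof of Theorem 3.5.** The output is correct by Lemma D.2. Let $\bar\delta$ be the largest power of two not exceeding $\epsilon/(7R)$. Then $\epsilon/(14R)<\bar\delta\le1/8$. In the stage with parameter $\bar\delta$, the condition $G\le4\bar\delta R$ implies
$$c\le\frac{6\bar\delta R}{1-\bar\delta}\le7\bar\delta R\le\epsilon.$$
So the algorithm stops in that stage at the latest. Summing Lemma D.4 over $\delta=1/2,1/4,\dots,\bar\delta$ gives at most $46Q/\bar\delta\le644\,QR/\epsilon$ calls. ∎

## E Properties of the TRW Objective

### E.1 Entropic Curvature

**Lemma E.1.** *The function $f=-\mathrm{TRW}$ on $\mathcal M$ has Property 3.4 with $Q=q^2$ and $R=N-1$.*

*Proof.* Every coordinate of the uniform marginal vector is at least $1/q^2$. Every node has degree at least one in every spanning tree, so the node coefficients $1-\sum_j\rho_{ij}$ are nonpositive. The Bregman divergence of $-H$ on a simplex is the Kullback-Leibler divergence. It is nonnegative and, by $\log r\le r-1$, at most the $\chi^2$ divergence. Therefore
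$$D_f(z,y)\le\sum_{ij\in E}\rho_{ij}\,\mathrm{KL}(z_{ij}\|y_{ij})\le\sum_{ij\in E}\rho_{ij}\sum_{a,b}\frac{(z_{ij}(a,b)-y_{ij}(a,b))^2}{y_{ij}(a,b)}.$$
Give weight $\rho_{ij}$ to each coordinate of edge $ij$, and weight zero to the node coordinates. Then $\langle w,\mu\rangle=\sum_{ij}\rho_{ij}=N-1$ on $\mathcal M$. ∎

The function $-\mathrm{TRW}$ is convex and continuous on $\mathcal M$, and smooth on its relative interior. Corollary 3.6 thus follows from Theorem 3.5.

### E.2 Sparse Marginal Vectors

Consider the complete graph with states $\{0,1,\dots,m\}$, where $m=q-1$. The weights $\rho_{ij}=2/N$ are the average of the $N$ stars. If $X$ is a random assignment with marginal vector $\mu$, then
$$H_\rho(\mu)=\frac1N\sum_i\Big[H(X_i)+\sum_{j\ne i}H(X_j\mid X_i)\Big].\tag{5}$$
For $2\le r\le N$, let $\Omega_r$ be the set of assignments with exactly $r$ nonzero entries. Let $\nu$ be the marginal vector of the uniform distribution on $\Omega_r$.

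**Lemma E.2** (Entropy deficit). *If $\mu$ is the marginal vector of a distribution on at most $k$ assignments of $\Omega_r$, then*
$$H_\rho(\nu)-H_\rho(\mu)\ge\frac{r(r-1)}{2N}\log\frac{(N-1)^2m^2}{k\,r(r-1)}.$$

*Proof.* Let $X$ have the given distribution. The function
$$\ell(x)=-\frac1N\sum_i\Big[\log\nu_i(x_i)+\sum_{j\ne i}\log\nu_{j|i}(x_j\mid x_i)\Big]$$
is finite on $\Omega_r$. It is invariant under permuting the variables and under permuting the nonzero states of any one variable. These operations act transitively on $\Omega_r$, so $\ell$ is constant there. By (5), the constant is $H_\rho(\nu)$. Subtracting (5) from $\mathbb E\,\ell(X)$ gives
$$H_\rho(\nu)-H_\rho(\mu)=\frac1N\sum_i\Big[\mathrm{KL}(\mu_i\|\nu_i)+\sum_{a:\,\mu_i(a)>0}\mu_i(a)\sum_{j\ne i}\mathrm{KL}\big(\mu_{j|i}(\cdot\mid a)\,\|\,\nu_{j|i}(\cdot\mid a)\big)\Big].\tag{6}$$

Given $X$, draw a uniformly random ordered pair $(Y,Y')$ of distinct elements of the $r$-element set $\{(i,X_i):X_i\ne0\}$. For $a,b\ne0$ and $j\ne i$,
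$$\Pr[Y=(i,a)]=\frac{\mu_i(a)}r,\qquad \Pr[Y'=(j,b)\mid Y=(i,a)]=\frac{\mu_{j|i}(b\mid a)}{r-1}.$$

Fix $(i,a)$ with $a\ne0$ and $\mu_i(a)>0$. Write each conditional divergence in (6) as a sum over $b$ of nonnegative terms $\alpha\log(\alpha/\beta)-\alpha+\beta$, where $\alpha=\mu_{j|i}(b\mid a)$ and $\beta=\nu_{j|i}(b\mid a)$. Discard the terms with $b=0$. In the others, $\beta=(r-1)/((N-1)m)$. Summed over $j\ne i$ and $b\ne0$, the $\alpha$'s and the $\beta$'s both total $r-1$. Hence
$$\sum_{j\ne i}\mathrm{KL}\big(\mu_{j|i}(\cdot\mid a)\,\|\,\nu_{j|i}(\cdot\mid a)\big)\ge(r-1)\Big[\log\big((N-1)m\big)-H\big(Y'\mid Y=(i,a)\big)\Big].$$
Substitute this into (6), and discard the nonnegative node terms and the terms with $a=0$:
$$H_\rho(\nu)-H_\rho(\mu)\ge\frac{r(r-1)}N\Big[\log\big((N-1)m\big)-H(Y'\mid Y)\Big].$$

The variables $Y$ and $Y'$ have the same distribution, so $H(Y'\mid Y)\le H(Y')=H(Y)$. Thus $2H(Y'\mid Y)\le H(Y,Y')$. The pair takes at most $k\,r(r-1)$ values, so $H(Y,Y')\le\log(k\,r(r-1))$. The claim follows. ∎

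**Proof of Theorem 5.2.** Let $k=\lfloor q^2(N-1)/(178\epsilon)\rfloor$, and let $r$ be the least positive integer with $r(r-1)>N\epsilon$. Since $0<\epsilon<N-1$, we have $2\le r\le N$.

We claim that $r(r-1)\le3N\epsilon$. For $r=2$ this follows from $N\epsilon\ge1$. For $r\ge3$ it follows from $r(r-1)\le3(r-1)(r-2)$ and the minimality of $r$. Using $N\le2(N-1)$ and $q\le2m$, we get
$$k\,r(r-1)\le\frac{24}{178}(N-1)^2m^2\le e^{-2}(N-1)^2m^2.$$
By Lemma E.2, every mixture $\mu$ of at most $k$ assignments of $\Omega_r$ satisfies
$$H_\rho(\mu)\le H_\rho(\nu)-\frac{r(r-1)}N<H_\rho(\nu)-\epsilon.\tag{7}$$

It remains to choose potentials that enforce $\Omega_r$. The expression $\big(\sum_i\mathbf 1[x_i\ne0]-r\big)^2$ expands into node and edge terms. Its expectation is therefore a linear function $\pi(\mu)\ge0$ on $\mathcal M$, with $\pi(\nu)=0$ and $\pi(u)>0$. A $k$-sparse point with $\pi=0$ is a mixture of at most $k$ assignments of $\Omega_r$, so it satisfies (7).

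The $k$-sparse points form a finite union of polytopes. Those with $H_\rho\ge H_\rho(\nu)-\epsilon$ thus form a compact set $\mathcal K$, possibly empty, on which $\pi>0$. For large enough $\Lambda>0$, we have $H_\rho-\Lambda\pi<H_\rho(\nu)-\epsilon$ on $\mathcal K$. The same inequality holds at all other $k$-sparse points, since $\pi\ge0$.

Choose $\theta$ so that $\langle\theta,\mu\rangle=-\Lambda\pi(\mu)$ on $\mathcal M$. Then every $k$-sparse $\mu$ satisfies
$$\mathrm{TRW}(\mu)<\mathrm{TRW}(\nu)-\epsilon\le\max_{\mathcal M}\mathrm{TRW}-\epsilon.\qquad∎$$
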